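# Strongly Efficient Sequential Importance Sampling for Portfolio Credit Risk on Granular Contagion Networks

Claude

*Autonomous unpublished manuscript*

We show that large portfolio losses can be simulated efficiently under strong additive default contagion, provided the contagion is spread over small individual exposures. We assume that baseline intensities are bounded above and below, that the total contagion into and out of each firm is bounded by an arbitrary constant, and that each single coefficient lies below a threshold depending only on these bounds. The network of $n$ firms is otherwise arbitrary, and position losses may be random and bounded. For upper-tail loss levels in the large deviation range, bounded away from total loss, we give an unbiased estimator with bounded relative error. A replication takes $O(n^2)$ single-firm updates, after a pilot of $O(n^3)$. The proof shows that, for bounded positive tilts, the moment generating function of the loss is log-concave in the baseline intensities and the tilted law satisfies a dimension-free Poincaré inequality. The cost remains polynomial with many bounded log-concave factors, under concavity and Lipschitz conditions, or with a fixed number of systemic firms. Without the bound on individual exposures, the problem is NP-hard.

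*Subject classifications:* portfolio credit risk; contagion; rare-event simulation; Markov chain Monte Carlo.

## 1. Introduction

Large losses in a credit portfolio arise when defaults cluster. One cause of clustering is contagion, by which each failure raises the default intensities of other firms. Contagion also makes large losses hard to simulate. An efficient sampler must find out which firms are likely to start a crisis and how it is likely to travel, in a state space of size $2^n$.

Deng et al. (2012) propose a sequential importance sampling and resampling scheme for this problem. They test it on a self-exciting model in which the default of firm $j$ adds $\beta_{ij}$ to the intensity of firm $i$. Their proof of logarithmic efficiency, however, requires that contagion and differences between firms vanish in the limit, and that the loss level be $o(n)$. They do not expect their estimator to be strongly efficient, and they leave random position losses to future work.

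This paper gives a strongly efficient estimator, of polynomial cost, for that model when contagion and heterogeneity persist. We assume bounds on the baseline intensities and on the row and column sums of $(\beta_{ij})$. These bounds may be as large as one likes, so contagion may cause nearly all defaults. The essential condition is *granularity*: each single $\beta_{ij}$ must be below a threshold that depends on those bounds but not on $n$. No symmetry, type structure or mean-field limit is needed. The loss level may be proportional to $n$, as long as it stays away from total loss.

The result rests on a concavity property of additive contagion that holds for positive exponential tilts of the loss. It implies that redrawing one firm at a time explores the crisis scenarios efficiently. This is not a consequence of weak dependence: on a network satisfying our conditions, a negative tilt can make the same moves exponentially slow.

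Earlier efficiency results concern other settings. Carmona and Crépey (2010) and Giesecke et al. (2010) apply interacting particle schemes with an empirically chosen tilt. The scheme of Giesecke and Shkolnik (2010) rescales all intensities by a common factor; Deng et al. (2012) find that it deteriorates on a heterogeneous portfolio. Djehiche et al. (2016) prove asymptotic optimality for a homogeneous pool with exponential contagion and leave unequal groups unresolved. Zhang et al. (2015) treat affine point processes over long horizons, and Spiliopoulos and Sowers (2015) prove a mean-field large deviation principle. On networks, Ahn and Capponi (2026) and Feng et al. (2026) estimate probabilities that concern one target node. Altarelli et al. (2013) and Sun et al. (2026) study large cascades by message passing and by Markov chains on trajectories, without complexity guarantees. We know of no published polynomial bound for the aggregate loss tail on general networks with strong contagion.

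Our method has several precedents. Jackson and Lacker (2023) and Cirant et al. (2025) derive dimension-free Hessian bounds and Poincaré inequalities for controlled diffusions whose costs are assumed convex or monotone. Here the concavity itself has to be proved, and we use a matrix maximum principle of the kind introduced by Hamilton (1982). Deducing a spectral gap from a spectral bound on influences is the theme of Anari et al. (2020) and Chen and Eldan (2022).

We set up the model in §2 and the estimator in §3. The main theorems are stated and proved in §4. Factors and systemic firms are added in §5. Two examples in §6 mark the limits of the results, and §7 lists open questions. An appendix contains the variance calculation.

## 2. Portfolio Credit Risk with Contagion

There are $n$ firms and a horizon $T$. Firm $i$ defaults at time $\tau_i\in(0,T]\cup\{\infty\}$, where $\infty$ denotes survival. Let $N_t=\{i:\tau_i\le t\}$. We take $N$ to be the Markov chain, started at $\emptyset$, in which a firm $i\notin B$ defaults from state $B$ at rate

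$$\lambda_i(t,B)=h_i(t)+\sum_{j\in B}\beta_{ij}.\tag{1}$$

Here $\beta_{ij}\ge0$, $\beta_{ii}=0$, and the baselines $h_i>0$ are piecewise continuous. Models of this form go back to Jarrow and Yu (2001). In Deng et al. (2012, §6.1) the baselines are independent Feller diffusions $X^i$. By Giesecke et al. (2010, Propositions 3.1 and 3.5), the law of $N_T$ is then the same as under (1) with $h_i(t)=-\frac{d}{dt}\log\mathbb E\exp(-\int_0^tX^i_s\,ds)$.

The position losses $l_i$ are independent of each other and of $N$. The portfolio loss is $L=\sum_{i\in N_T}l_i$. We estimate $\alpha=\mathbb P(A)$, where

$$A=\{L\ge x\}\qquad\text{or}\qquad A=\{x\le L<x+1\}.$$

For unit losses and integer $x$, the second event is $\{L=x\}$.

A *scenario* is $\omega=(\omega_1,\dots,\omega_n)$ with $\omega_i=(\tau_i,l_i)$. Let $\nu=\bigotimes_i\nu_i$ be its law when $\beta=0$. The likelihood formula for point processes gives $d\mathbb P/d\nu=e^F$, where $F=\sum_kF_k$ and

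$$F_k=I(\tau_k\le T)\log\frac{\lambda_k(\tau_k,N_{\tau_k-})}{h_k(\tau_k)}-\sum_j\beta_{kj}(\tau_k\wedge T-\tau_j)^+.\tag{2}$$

## 3. Sequential Importance Sampling with Single-Firm Moves

### 3.1. Overview

Let $Z(\theta)=\mathbb Ee^{\theta L}$ and $d\mathbb P_\theta=e^{\theta L}d\mathbb P/Z(\theta)$. The transition rates of $N$ under $\mathbb P_\theta$ involve the solution of $2^n$ differential equations, and we never compute them. We instead raise $\theta$ in small steps and update the scenario after each step. This is the annealed importance sampling of Jarzynski (1997) and Neal (2001).

A *move* at tilt $\theta$ picks a firm $i$ uniformly and proposes $\omega'$ by redrawing $\omega_i$ from $\nu_i$. It accepts the proposal with probability

$$\tfrac12\min\{1,\exp[(F+\theta L)(\omega')-(F+\theta L)(\omega)]\}.$$

The resulting kernel $\Pi_\theta$ is reversible for $\mathbb P_\theta$. It is lazy, and hence positive semidefinite. If the intensities at the default times are stored, the cost of a move is proportional to one plus the number of links of firm $i$.

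### 3.2. Basic Algorithm

Fix $\bar\theta>0$ and an integer $J$. Put $\Delta=\bar\theta/J$ and $\theta_k=k\Delta$. A *pass* starts from $\omega^0\sim\mathbb P$ and $W_0=1$, and iterates

$$W_{k+1}=W_ke^{\Delta L(\omega^k)},\qquad\omega^{k+1}\sim\Pi_{\theta_{k+1}}(\omega^k,\cdot).$$

**Algorithm 1.**

1. *Pilot.* Run $m_0$ independent passes to stage $J$. Let $\hat Z_k$ be a median of their values of $W_k$. Choose $k\in\{0,\dots,J\}$ to minimize $\hat Z_ke^{-\theta_kx}$.
2. *Replication.* Run a new pass to stage $k$. Starting from $\tilde\omega^0=\omega^k$, generate $\tilde\omega^1,\dots,\tilde\omega^{J-1}$ by moves at tilt $\theta_k$. Compute
$$\frac{W_k}{J}\sum_{j=0}^{J-1}e^{-\theta_kL(\tilde\omega^j)}I(\tilde\omega^j\in A).$$
3. Return the average $\hat\alpha$ of $m$ replications, independent given the pilot.

By induction, $\mathbb E[W_kf(\omega^k)]=Z(\theta_k)\mathbb E_{\theta_k}f$ for bounded $f$. Thus $\hat\alpha$ is unbiased for every outcome of the pilot. The same pilot passes serve all values of $x$.

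## 4. Efficiency Analysis

An estimator based on $m$ replications is *strongly efficient* if $\operatorname{Var}(\hat\alpha)=O(\alpha^2/m)$, uniformly in $n$ and $x$.

### 4.1. Rare-Event Regime and Results

Fix any $K\ge2$ and set $\bar\theta=6K^3$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

**Assumption 1.** We have $T\le1$ and, for all $i$ and $t$,

$$\frac1K\le h_i(t)\le K,\qquad\sum_j\beta_{ij}\le K,\qquad\sum_j\beta_{ji}\le K,\qquad0\le l_i\le1,\qquad\mathbb El_i\ge\frac1K.$$

**Assumption 2.** Every $\beta_{ij}$ is at most $\varepsilon(K)$, where $\varepsilon(K)>0$ is the constant fixed in the proof of Proposition 1.

**Assumption 3.** We have $\mathbb P(L\ge x)\le1/2$ and

$$1\le x\le\min\Big\{KnT,\ \Big(1-\frac1K\Big)\sum_i\mathbb El_i\Big\}.\tag{3}$$

The bounds $T\le1$ and $l_i\le1$ are choices of units. For a given $K$, Assumption 2 eventually holds along every sequence of portfolios with $\max\beta_{ij}\to0$, however slowly. It also allows sparse networks of large fixed degree. Condition (3) includes $x$ proportional to $n$ at a fixed horizon. It also includes the scaling of Deng et al. (2012), which in our units is $T\to0$ with $x$ proportional to $nT$.

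**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $J=\lceil Cn^2\rceil$ and $m_0=\lceil Cn\rceil$, for a suitable $C=C(K)$, is unbiased and satisfies*

$$\operatorname{Var}(\hat\alpha)\le C\alpha^2/m\qquad\text{for all }m\ge1.$$

*It uses $O(n^3+mn^2)$ moves.*

The following structural result is the basis of Theorem 1. We write $\omega_{-i}$ for the scenario without firm $i$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0\le\theta\le\bar\theta$.*

*(a) The map $h\mapsto\log Z(\theta)$ is nondecreasing and concave on the set of baselines with values in $[1/K,K]$.*

*(b) For every bounded measurable $f$,*

$$\operatorname{Var}_\theta f\le C\sum_i\mathbb E_\theta\operatorname{Var}_\theta(f\mid\omega_{-i}).$$

*(c) If Assumption 3 also holds, the Chernoff bound is exact up to a factor of order $n$:*

$$\frac cn\min_{0\le\theta\le\bar\theta}Z(\theta)e^{-\theta x}\le\alpha\le\min_{0\le\theta\le\bar\theta}Z(\theta)e^{-\theta x}.$$

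### 4.2. The Tilted Chain

Under Assumption 1 we have $-K\le F_i\le K^2$. Changing $\tau_i$ alters $F_k$, for $k\ne i$, by at most $(K+1)\beta_{ki}$. Hence

$$|F(\omega)-F(\omega')|\le4K^2\qquad\text{if }\omega_{-i}=\omega'_{-i}.\tag{4}$$

Let $h$ and $h+g$ be two baselines allowed by Assumption 1. We work with the baseline $h+zg$, where $z\in[0,1]$. Put $M_i=\mathbb Ee^{\theta l_i}$ and

$$u(t,B)=\mathbb E\Big[\prod_{i\in N_T}M_i\,\Big|\,N_t=B\Big],$$

so that $u(0,\emptyset)=Z(\theta)$. For $1\le i\le n$ define

$$\nabla_if(B)=f(B\cup\{i\})-f(B),\qquad S_if(B)=I(i\notin B)f(B\cup\{i\}).$$

Set $\nabla_0=\partial_z$, and $\nabla_v=\sum_{j=0}^nv_j\nabla_j$ for $v\in\mathbb R^{n+1}$. We regard $g(t)$ and the column $\beta_i=(\beta_{ki})_k$ as vectors in $\mathbb R^{n+1}$ with zeroth entry $0$. The backward equation is $-\partial_tu=\mathcal Lu$, where $\mathcal L=\sum_{k\ge1}\lambda_k\nabla_k$. All equations involving $\partial_t$ hold for almost every $t$.

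For $0\le j,k\le n$ and $i\ge1$, define

$$p_j=\frac{\nabla_ju}{u},\qquad G_{jk}=\frac{\nabla_j\nabla_ku}{u}-p_jp_k,\qquad r_i=1+p_i,\qquad b_i=\beta_i\cdot p^i.$$

A superscript $i$ means evaluation at $B\cup\{i\}$. The matrix $G$ is symmetric, and $G_{00}=\partial_z^2\log u$. If $i\in B$, then $p_i$ and the $i$th row of $G$ vanish. Direct calculation gives

$$\nabla_i(v\cdot p)=\frac{(Gv)_i}{r_i},\qquad\frac{\nabla_w\nabla_vu}{u}=w^\top Gv+(w\cdot p)(v\cdot p).\tag{5}$$

Under $\mathbb P_\theta$, the process $N$ is the Doob transform of (1) by $u$. Its rates are $\gamma_i=\lambda_ir_iI(i\notin B)$. The operator $\mathcal D=-\partial_t-\sum_{i\ge1}\gamma_i\nabla_i$ satisfies

$$\mathcal D(f/u)=(-\partial_tf-\mathcal Lf)/u.\tag{6}$$

Additivity of contagion enters through the identity $\nabla_i(\lambda_kf)=\lambda_k\nabla_if+\beta_{ki}S_if$. It gives

$$\nabla_v\mathcal L=\mathcal L\nabla_v+Q,\qquad Q=v_0\nabla_g+\sum_{i\ge1}v_iS_i\nabla_{\beta_i}.\tag{7}$$

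By (6) and (7),

$$\mathcal D(v\cdot p)=\frac{Qu}{u}=v_0\,g\cdot p+\sum_{i\notin B}v_ir_ib_i.\tag{8}$$

**Lemma 1.** *Under Assumption 1 there is $c_1=c_1(K)>0$ such that $c_1\theta\le p_i(t,B)\le C\theta$ for all firms $i\notin B$ and all $\theta\in[0,\bar\theta]$. In particular, $1\le r_i\le C$, $1/K\le\gamma_i\le C$ and $0\le b_i\le C\theta$.*

*Proof.* Start the chain at $(t,B)$. Relative to independent default times with hazards $h_k$, the remaining default times have density $\exp\sum_{k\notin B}F_k$, where $\tau_j=t$ for $j\in B$. Starting from $B\cup\{i\}$ instead removes $F_i$ and sets $\tau_i=t$. As in (4), this changes the exponent by at most $4K^2$. Since $1\le M_i\le e^{\bar\theta}$, we obtain $0<r_i\le R$, where $R=e^{\bar\theta+4K^2}$. Hence $\gamma_i\le2KR$.

Dynkin's formula and (8) give

$$p_i(t,B)=\mathbb E_\theta\Big[(M_i-1)I(i\notin N_T)+\int_t^TI(i\notin N_s)\,(r_ib_i)(s,N_s)\,ds\,\Big|\,N_t=B\Big].$$

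The factor $b_i$ involves $p$ only at sets strictly larger than $B$. Downward induction on $|B|$ therefore shows that $p_i\ge0$. The first term then gives $p_i\ge(\theta/K)e^{-2KR}$. Finally, $\bar p(t)=\max_{i\ge1,B}p_i(t,B)$ satisfies $\bar p(t)\le e^\theta-1+RK\int_t^T\bar p$. Gronwall's inequality gives the upper bound. ∎

### 4.3. Proof of Log-Concavity

The matrix $G$ satisfies an exact equation of Riccati type.

**Lemma 2.** *For $v\in\mathbb R^{n+1}$ and $i\notin B$, put $w_i=v+v_i\beta_i/\lambda_i$. At $(t,B)$,*

$$\begin{aligned}-\partial_t\,v^\top Gv={}&\sum_{i\notin B}\Big[\gamma_i\big(w_i^\top G^iw_i-v^\top Gv\big)+\frac{\lambda_i}{r_i}(Gv)_i^2+2b_iv_i(Gv)_i\Big]+2v_0\,g^\top Gv\\&-\sum_{i\notin B}r_iv_i^2\Big(b_i+\frac{\beta_i^\top G^i\beta_i}{\lambda_i}\Big).\end{aligned}\tag{9}$$

*Proof.* The operators $\nabla_j$ commute with each other, and $\nabla_j$ commutes with $S_i$ for $j\ne i$. Also $\nabla_iS_i=-S_i$ and $S_i\nabla_i=0$. Applying (7) twice gives

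$$\nabla_v^2\mathcal L=\mathcal L\nabla_v^2+2Q\nabla_v-\sum_{i\ge1}v_i^2S_i\nabla_{\beta_i}.$$

Let $\phi=v\cdot p$, so that $v^\top Gv=\nabla_v^2u/u-\phi^2$. We have $\mathcal D(\phi^2)=2\phi\mathcal D\phi-\sum_i\gamma_i(\nabla_i\phi)^2$. Together with (5), (6) and (8), this yields

$$\mathcal D(v^\top Gv)=\sum_{i\notin B}\frac{\lambda_i}{r_i}(Gv)_i^2+\frac{2(Q\nabla_vu-\phi\,Qu)}{u}-\sum_{i\notin B}r_ib_iv_i^2.$$

By (5),

$$\frac{Q\nabla_vu-\phi\,Qu}{u}=v_0\,g^\top Gv+\sum_{i\notin B}v_i\big[r_i\beta_i^\top G^iv+r_ib_i\nabla_i\phi\big],$$

and $r_i\nabla_i\phi=(Gv)_i$. Now write out $\mathcal D$ and complete the square:

$$\gamma_iv^\top G^iv+2r_iv_i\beta_i^\top G^iv=\gamma_iw_i^\top G^iw_i-\frac{r_iv_i^2}{\lambda_i}\beta_i^\top G^i\beta_i.$$

This gives (9). ∎

Let $G'$ be the block of $G$ with indices $1,\dots,n$. Vector norms are Euclidean and matrix norms are operator norms.

**Proposition 1.** *There is $\varepsilon(K)>0$ such that, under Assumptions 1 and 2, $G$ is negative semidefinite and $\|G'\|\le C\theta$, for all $t$, $B$ and $\theta\in[0,\bar\theta]$.*

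*Proof.* If $\theta=0$ then $G=0$, so let $\theta>0$. Let $\sigma_+(t)$ be the largest eigenvalue of $G(t,B)$ and $\sigma_-(t)$ the largest eigenvalue of $-G'(t,B)$, each maximized over $B$. Both are nonnegative, because $G=0$ when all firms have defaulted. Both are Lipschitz in $t$. At almost every $t$, each has the same derivative as the quadratic form at a maximizing state and unit eigenvector, held fixed.

At time $T$ the matrix $G$ is diagonal. Its nonzero entries are $-M_i(M_i-1)$ for $i\notin B$. Thus $\sigma_+(T)=0$ and $\sigma_-(T)\le C\theta$.

The row and column bounds imply $\|\beta\|\le K$. For a unit vector $v$, Lemma 1 therefore gives

$$\sum_{i\notin B}\gamma_i(|w_i|^2-1)=\sum_{i\notin B}r_i\Big(2v_i\,\beta_i\cdot v+\frac{v_i^2|\beta_i|^2}{\lambda_i}\Big)\le C.\tag{10}$$

First apply (9) at a maximizer for $\sigma_-$, with $v_0=0$. There $(Gv)_i=-\sigma_-v_i$ for $i\ge1$. Also $w_i^\top G^iw_i\ge-\sigma_-|w_i|^2$ and $\beta_i^\top G^i\beta_i\le K^2\sigma_+$. Discarding the nonnegative squares and using (10), we obtain

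$$-\sigma_-'\le C(\sigma_-+\sigma_++\theta).\tag{11}$$

So there is $C_1=C_1(K)$, independent of $\varepsilon$, such that $\sigma_-\le C_1\theta$ on any interval $[t,T]$ on which $\sigma_+$ vanishes. We set

$$\varepsilon(K)=\frac{c_1}{2KC_1}.$$

Next consider the last sum in (9). Put $s_i=\sum_{k\notin B\cup\{i\}}\beta_{ki}$. Lemma 1 gives $b_i\ge c_1\theta s_i$. The rows of $G^i$ indexed by $B\cup\{i\}$ vanish, so

$$-\beta_i^\top G^i\beta_i\le\sigma_-\sum_{k\notin B\cup\{i\}}\beta_{ki}^2\le\varepsilon\sigma_-s_i.$$

It follows that

$$b_i+\frac{\beta_i^\top G^i\beta_i}{\lambda_i}\ge(c_1\theta-K\varepsilon\sigma_-)s_i\ge0\qquad\text{whenever }\sigma_-\le2C_1\theta.\tag{12}$$

At such times, (9) and (10) at a maximizer for $\sigma_+$ give

$$-\sigma_+'\le(C+C\sigma_++2|g|)\,\sigma_+.\tag{13}$$

Let $t_0$ be the smallest time such that $\sigma_+=0$ on $[t_0,T]$. Then $\sigma_-(t_0)\le C_1\theta$. If $t_0>0$, continuity gives $\sigma_-\le2C_1\theta$ on an interval to the left of $t_0$. By (13) and Gronwall's inequality, $\sigma_+$ vanishes on that interval, a contradiction. (The size of $|g|$ does not matter here, since the initial value is zero.) Hence $t_0=0$, and both claims follow. ∎

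*Proof of Theorem 2(a).* We have $\partial_z^2\log Z=G_{00}(0,\emptyset)\le0$, which is concavity. By (8), $\partial_z\log Z=\mathbb E_\theta\int_0^Tg\cdot p\,dt$. Thus, for $g\ge0$,

$$0\le\partial_z\log Z\le C\sum_i\int_0^Tg_i(t)\,dt.\tag{14}$$

This proves monotonicity. ∎

### 4.4. Proof of the Poincaré Inequality

All expectations in this subsection are under $\mathbb P_\theta$. For distinct firms $i,k\notin B$, the relative effect of a default of $i$ on the tilted rate of $k$ is

$$H_{ik}(t,B)=\frac{\gamma_k(t,B\cup\{i\})}{\gamma_k(t,B)}-1=\frac{G_{ik}}{r_ir_k}+\frac{\beta_{ki}}{\lambda_k}\,\frac{r_k^i}{r_k}.$$

The second equality follows from (5). Set all other entries of $H$ to zero. The first term defines a matrix of norm at most $2\|G'\|$. The second is bounded entrywise by $C\beta_{ki}$. Proposition 1 therefore gives

$$\|H(t,B)\|\le C\qquad\text{for all }t,B.\tag{15}$$

*Proof of Theorem 2(b).* Suppose first that $f$ depends only on the default times. Let $\tilde N^k$ be the compensated default indicator of firm $k$. Let $\mathbb E_t$ denote expectation for the tilted chain restarted at $t$ from the history before $t$. Let $\mathbb E_t^k$ denote the same with a default of $k$ at $t$ appended. Define

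$$\psi_k[f](t)=I(\tau_k\ge t)\,(\mathbb E_t^kf-\mathbb E_tf).$$

The martingale representation for point processes (Brémaud 1981, Chapter III) states that $f-\mathbb Ef=\sum_k\int_0^T\psi_k[f]\,d\tilde N^k$. Hence

$$\operatorname{Var}f=\mathbb E\int_0^T\sum_k\gamma_k\,\psi_k[f]^2\,dt.\tag{16}$$

Let $f_i=\mathbb E[f\mid\tau_{-i}]$ and $V=\sum_i\mathbb E(f-f_i)^2$. Put $a(t)=\sum_i\mathbb E|\psi[f-f_i](t)|^2$. By (16) and Lemma 1, $\int_0^Ta\le KV$.

Fix $t$ and a firm $i$ with $\tau_i\ge t$. Let $\rho$ solve $d\rho_s=\rho_{s-}\sum_kH_{ik}(s,N_{s-})\,d\tilde N^k_s$ with $\rho_t=1$. The rows of $H$ have bounded norm by (15), so $\mathbb E_t\rho_s^2\le C$. Under the measure with density $\rho_T$, each firm $k\ne i$ defaults at rate $\gamma_k(s,N_{s-}\cup\{i\})$. Thus $\tau_{-i}$ has the law it would have if $i$ had defaulted at $t$. Since $f_i$ depends only on $\tau_{-i}$,

$$\psi_i[f_i](t)=\mathbb E_t[(\rho_T-1)f_i]=\mathbb E_t\int_t^T\rho_{s-}\sum_kH_{ik}\gamma_k\psi_k[f_i]\,ds.$$

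Substitute $\psi[f_i]=\psi[f]-\psi[f-f_i]$ on the right and apply the Cauchy–Schwarz inequality:

$$\psi_i[f_i](t)^2\le C\,\mathbb E_t\int_t^T\Big[\Big(\sum_kH_{ik}\gamma_k\psi_k[f]\Big)^2+|\psi[f-f_i]|^2\Big]ds.$$

Sum over $i$ and use (15). Because $\psi_i[f]=\psi_i[f-f_i]+\psi_i[f_i]$, the function $y(t)=\mathbb E|\psi[f](t)|^2$ satisfies

$$y(t)\le2a(t)+C\int_t^T(y+a).$$

Thus $Y(t)=\int_t^Ty$ satisfies $Y(t)\le CV+C\int_t^TY$. Gronwall's inequality and (16) give $\operatorname{Var}f\le CY(0)\le CV$.

Now let $f$ depend on the losses as well. Given $\tau$, the losses are independent, and the law of $l_i$ depends only on $\tau_i$. By the Efron–Stein inequality,

$$\mathbb E\operatorname{Var}(f\mid\tau)\le\sum_i\mathbb E\operatorname{Var}(f\mid\tau,l_{-i})\le\sum_i\mathbb E\operatorname{Var}(f\mid\omega_{-i}).$$

Let $\bar f=\mathbb E[f\mid\tau]$. The function $\mathbb E[\mathbb E[f\mid\omega_{-i}]\mid\tau]$ does not depend on $\tau_i$. Jensen's inequality therefore gives $\mathbb E\operatorname{Var}(\bar f\mid\tau_{-i})\le\mathbb E\operatorname{Var}(f\mid\omega_{-i})$. Apply the first part to $\bar f$ and add the two bounds. ∎

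### 4.5. Proof of Strong Efficiency

We first check that bounded tilts reach the loss level.

**Lemma 3.** *Under Assumption 1 and (3), $\mathbb P_{\bar\theta}(L\ge x)\ge1/(8K^2)$.*

*Proof.* By (4), the odds that firm $i$ defaults, given $\omega_{-i}$, are at least $e^{-4K^2}M_iT/K$. This is at least $4K^3T$, because $M_i\ge e^{\bar\theta/K}=e^{6K^2}$. The conditional default probability is thus at least $q=\min\{1-1/(2K),\,2K^2T\}$. Tilting also makes the losses of defaulted firms stochastically larger.

Hence $L$ stochastically dominates $L'=\sum_i\xi_il_i$, where the $\xi_i$ are Bernoulli($q$), the $l_i$ have their original laws, and all are independent. Let $\mu=\mathbb EL'$. For either value of $q$, (3) gives $1\le x\le(1-1/(2K))\mu$. Also $\mathbb EL'^2\le\mu^2+\mu\le2\mu^2$. The Paley–Zygmund inequality completes the proof. ∎

Let $\mathcal E(f)=\mathbb E_\theta[f(f-\Pi_\theta f)]$. The kernel has *gap* at least $\kappa$ if $\kappa\operatorname{Var}_\theta f\le\mathcal E(f)$ for all bounded $f$. The next statement is proved in the appendix. It holds for any scenario space and any moves.

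**Proposition 2.** *Let $\kappa\le1$ and $0\le L\le1/\kappa$. For each $\theta\in[0,\bar\theta]$, suppose that $\Pi_\theta$ is lazy, is reversible for $\mathbb P_\theta$, has gap at least $\kappa$, and changes $L$ by at most $1$. Suppose also that $\mathbb P(L\ge x)\le1/2$ and $\mathbb P_{\bar\theta}(L\ge x)\ge1/(8K^2)$. Then*

$$\alpha\ge c\kappa\min_{0\le\theta\le\bar\theta}Z(\theta)e^{-\theta x}.\tag{17}$$

*Moreover, Algorithm 1 with $J\ge C\kappa^{-2}$ and $m_0\ge C(\kappa^{-1}+\log J)$ satisfies $\operatorname{Var}(\hat\alpha)\le C\alpha^2/m$.*

*Proof of Theorems 1 and 2(c).* By (4), every proposal is accepted with probability at least $c$. Also, the law of $\omega_i$ given $\omega_{-i}$ has density at most $C$ relative to $\nu_i$. Hence

$$\sum_i\mathbb E_\theta\operatorname{Var}_\theta(f\mid\omega_{-i})\le Cn\,\mathcal E(f).\tag{18}$$

By Theorem 2(b) the gap is at least $c/n$. Apply Lemma 3 and Proposition 2. The upper bound in Theorem 2(c) is Markov's inequality. ∎

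### 4.6. Discussion

Inequality (12) explains the roles of the assumptions. The term $b_i$ measures how much the default of $i$ helps to produce further losses. It is nonnegative because the tilt is positive, and it is bounded below by a multiple of $\sum_k\beta_{ki}$, summed over survivors. The competing term is bounded by a multiple of $\sum_k\beta_{ki}^2$. The first dominates once individual exposures are small, even when their sum is large.

Theorem 2 also describes the tail itself. Wherever Assumptions 1–3 hold, $\log\mathbb P(L\ge x)$ is within $\log n+C$ of $\min_{0\le\theta\le\bar\theta}\{\log Z(\theta)-\theta x\}$. This function is jointly concave in the loss level and the baselines. In particular, any limiting rate function is convex on this part of the upper tail, whatever the network.

The constants are explicit but poor, and $\varepsilon(K)$ is extremely small. The theorems are statements about large granular portfolios. They do not certify the particular 100-firm instances tested by Deng et al. (2012).

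## 5. Systematic Factors and Systemic Firms

We consider two extensions of the model.

**Factor model.** A vector $Y\in[0,1]^d$ has a density whose logarithm is concave and $\Lambda$-Lipschitz in the maximum norm, where $\Lambda\ge n$. Given $Y=y$, the portfolio follows (1) with baselines $h_i(t,y)$ that are concave and $K$-Lipschitz in $y$, in the same norm. Assumptions 1 and 2 hold for every $y$, the losses are independent of $Y$, and Assumption 3 holds for the unconditional law. We assume that $Y$ can be sampled and that the joint density can be evaluated up to a constant.

With probability $1/2$, a move updates one firm given $y$. Otherwise it makes a lazy Metropolis step in $y$. The proposal $y'$ is $y+\xi/\Lambda$ reflected into the cube, where the $\xi_j$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This proposal is symmetric.

**Systemic-firm model.** Take $n$ firms satisfying Assumption 1, with coefficients among them at most $\varepsilon(2K)$. Add $s$ further firms, with baselines and losses as in Assumption 1. In the enlarged matrix, all row sums and the column sums of the original firms are at most $K$. The columns of the added firms are subject to no further restriction. We assume that $\mathbb P(L\ge x)\le1/2$ and that (3) holds for the original $n$ firms. The moves are those of §3. The example in Deng et al. (2012, §6.4) has this form with $s=1$.

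**Theorem 3.** *Algorithm 1 is unbiased and strongly efficient with $J=O(\kappa^{-2})$ and $m_0=O(\kappa^{-1})$, where*

*(a) $\kappa=c/(nd\Lambda^2)$ in the factor model;*

*(b) $\kappa=c\,n^{-2s-5}$ in the systemic-firm model, with constants that also depend on $s$.*

*Proof.* Let $y$ denote the factors, or the coordinates of the added firms, and let $\omega$ denote the rest. The proof of Lemma 3 applies conditionally on $y$. By Proposition 2, it suffices to show that the gap is at least $\kappa$. We use a decomposition in the spirit of Madras and Randall (2002).

Let $D(y,\omega)$ be the joint tilted density relative to a product measure. Let $\zeta(y)=\int D(y,\omega)\,d\omega$ and $\bar f(y)=\mathbb E_\theta[f\mid y]$. If $D(y,\cdot)\le CD(y',\cdot)$, then Jensen's inequality, applied to $f(y,\omega)-\bar f(y')$, gives

$$\begin{aligned}\zeta(y)\big(\bar f(y)-\bar f(y')\big)^2\le{}&C\int\min\{D(y,\omega),D(y',\omega)\}\big(f(y,\omega)-f(y',\omega)\big)^2d\omega\\&+C\zeta(y')\operatorname{Var}_\theta(f\mid y').\end{aligned}\tag{19}$$

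Up to a constant, the first term on the right is the contribution of the proposal $y\to y'$ to the Metropolis Dirichlet form.

*(a)* Theorem 2(b) and (18), applied given $y$, yield

$$\mathbb E_\theta\operatorname{Var}_\theta(f\mid y)\le Cn\,\mathcal E(f).\tag{20}$$

The function $\log D$ is $C\Lambda$-Lipschitz in $y$, so (19) applies to every proposal. Integrate it against the symmetric proposal and use (20). For $y\sim\zeta$ and a proposed $y'$, this gives

$$U:=\mathbb E\big(\bar f(y')-\bar f(y)\big)^2\le Cn\,\mathcal E(f).$$

By Theorem 2(a) and the concavity of the baselines, $\zeta$ is log-concave. A positive log-concave density on a convex set of diameter $\sqrt d$ satisfies $\operatorname{Var}\phi\le(d/\pi^2)\mathbb E|\nabla\phi|^2$ for Lipschitz $\phi$. This is the weighted Payne–Weinberger inequality (Ferone et al. 2012).

Apply it to $\phi(y)=\mathbb E[\bar f(y')\mid y]$. The scores of the $\xi_j$ are orthogonal, with mean $0$ and variance $\pi^2$. Differentiating the proposal density and using Bessel's inequality gives $\mathbb E|\nabla\phi|^2\le\pi^2\Lambda^2U$. Also $\mathbb E(\bar f-\phi)^2\le U$. Hence $\operatorname{Var}\bar f\le(2+2d\Lambda^2)U$. Adding (20) proves the claim.

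*(b)* Delete from $F+\theta L$ the terms $F_j$ and $\theta l_jI(\tau_j\le T)$ of the added firms, and renormalize. This changes the density by a bounded factor, and so changes variances and Metropolis Dirichlet forms by bounded factors. We work with the new density $D$, relative to $\nu$.

Given $y$, it describes a tilted portfolio of the original firms. Their baselines are $h_k(t)+\sum_j\beta_{kj}I(\tau_j<t)$, where $j$ runs over the added firms. These lie in $[1/K,2K]$. Theorem 2 applies with $2K$ in place of $K$, so (20) holds.

Split $(0,T]$ into $n$ equal bins, and let $\{\infty\}$ be bin $n+1$. By (3), $T\ge1/(Kn)$, so every bin has $\nu_j$-mass at least $c/n^2$. By (14), $\zeta$ is nonincreasing in each added default time and varies by a bounded factor within a bin.

Call $y$ and $y'$ *neighbors* if they differ in one firm whose two default times lie in equal or adjacent bins. If $y'$ has the earlier time, passing from $y$ to $y'$ does not decrease the logarithmic terms in (2). It changes the other terms by at most $2K$ in total. Thus (19) applies to every pair of neighbors in one of the two orders. With (20), this gives, for each added firm $j$,

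$$\iint_{\text{neighbors}}\min\{\zeta(y),\zeta(y')\}\big(\bar f(y)-\bar f(y')\big)^2\,\nu(dy)\,\nu_j(dy_j')\le Cn\,\mathcal E(f).\tag{21}$$

We finish with a path argument, as in Jerrum and Sinclair (1989). Start from $y^0$. For each added firm $j$ in turn, and for $b=n,\dots,1$, redraw $y_j$ from $\nu_j$ conditioned on bin $b$ if its time lies in bin $b$ or $b+1$. This gives a path $y^0,\dots,y^{sn}$ whose endpoint is independent of $y^0$. No bin index ever increases, so $\zeta(y^0)\le C\zeta(y^k)$ for all $k$. When $y^0\sim\nu$, the pair involved in any one redraw has density at most $Cn^{2s+2}$ relative to $\nu(dy)\nu_j(dy_j')$.

Now let $y^0$ have density $\zeta$. The Cauchy–Schwarz inequality and (21) give

$$\operatorname{Var}\bar f\le\mathbb E\big(\bar f(y^0)-\bar f(y^{sn})\big)^2\le(sn)^2\cdot Cn^{2s+2}\cdot n\,\mathcal E(f).$$

Adding (20) proves the claim. ∎

## 6. Two Limiting Examples

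### 6.1. Large vs. Small Losses

Theorem 2 depends on the sign of the tilt. Take $T=1$, $h_i=1$, $l_i=1$, and $\beta_{ij}=b/n$ for $i\ne j$, with $b\ge2$ and $n$ even. Assumptions 1 and 2 hold with $K=b$ for large $n$.

After $k$ defaults, the next one arrives at rate $n\varrho(k/n)$, where $\varrho(z)=(1-z)(1+bz)$. On $[0,1/2]$ we have $\varrho(z)\ge1+(b/2-1)z$. For $b$ large and then $n$ large, an exponential moment bound on the sum of the waiting times gives

$$\mathbb P(L\le n/2)\le e^{-0.9n}\prod_{k=0}^{n/2}\Big(1-\frac{0.9}{\varrho(k/n)}\Big)^{-1}\le e^{-0.8n}.$$

On the other hand, $\mathbb P(L=0)=e^{-n}$ and $L\le n$. So for every $\theta\le0$,

$$Z(\theta)e^{-\theta n/2}\ge\max\{e^{-n+|\theta|n/2},\,e^{-|\theta|n/2}\}\ge e^{-n/2}.$$

The Chernoff bound for small losses is therefore exponentially loose, and $\mathbb P_\theta(L=n/2)\le e^{-0.3n}$ for all $\theta\le0$. Choose $\theta<0$ with $\mathbb P_\theta(L\le n/2)=1/2$. The test function $I(L\le n/2)$ shows that the gap of $\Pi_\theta$ is at most $4e^{-0.3n}$. For $\theta\in[0,\bar\theta]$, the gap on the same network is at least $c/n$.

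### 6.2. Small vs. Large Exposures

Assumption 2 cannot be dropped, whatever algorithm is used.

**Proposition 3.** *For some $K$, it is NP-hard to approximate $\mathbb P(L\ge x)$ within a factor $2^n$ under Assumptions 1 and 3. For this class there is thus no strongly efficient estimator of polynomial cost, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* For some $\eta>0$, it is NP-hard to approximate the size $k^*$ of a minimum vertex cover of a cubic graph within a factor $1+\eta$ (Alimonti and Kann 2000). Given such a graph, create one firm for each vertex and $q$ firms for each edge. Take $T=1$, unit losses, and baselines $\delta<1$. The default of a vertex firm adds $1$ to the intensity of each firm on an incident edge. Let $x$ be the number of edge firms. Since a vertex covers three edges, $n\le(2+3q)k^*$.

The firms of a minimum cover all default by time $1/2$ with probability at least $(\delta/4)^{k^*}$. Given the vertex default times in that event, the edge firms default independently, each with probability at least $1/4$. Hence $\mathbb P(L\ge x)\ge4^{-n}\delta^{k^*}$.

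For an upper bound, realize the baselines by independent clocks. Suppose that $a$ clocks ring by time $1$ and that $e$ edges have no defaulted endpoint. Then $L\le a+x-qe$. So $L\ge x$ forces $e\le a/q$, and then $k^*\le a+e\le a(1+1/q)$. Hence $\mathbb P(L\ge x)\le2^n\delta^{k^*q/(q+1)}$.

Fix $q$ large and then $\delta$ small, both depending only on $\eta$. Assumptions 1 and 3 then hold for a fixed $K$, and an approximation within a factor $2^n$ determines $k^*$ within a factor $1+\eta$. ∎

## 7. Conclusion

Under additive contagion with bounded rates, strong aggregate contagion does not prevent efficient simulation of large losses. If individual exposures are small enough, upper-tail probabilities in the range (3) can be estimated with bounded relative error and polynomial cost on every network. Large individual exposures can make the same problem NP-hard.

We have not treated loss levels that approach total default, which require unbounded tilts, or unbounded systematic factors. We have also not tested the estimator numerically. The main open question is the true size of the granularity threshold $\varepsilon(K)$, which determines how large a portfolio must be for the guarantee to apply.

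## Appendix

We prove Proposition 2. The second step is a perturbation estimate of the kind used by Lezaud (1998). Write $\chi(\theta)=Z(\theta)e^{-\theta x}$. The hypotheses imply $0<x\le1/\kappa$.

**Lower bound on $\alpha$.** By continuity, some $\theta^*\in[0,\bar\theta]$ satisfies $1/(8K^2)\le\mathbb P_{\theta^*}(L\ge x)\le1/2$. A move can leave $\{L\ge x\}$ only from $\{x\le L<x+1\}$. Applying the gap inequality to $I(L\ge x)$ gives $\mathbb P_{\theta^*}(x\le L<x+1)\ge c\kappa$. Hence $\alpha\ge c\kappa\chi(\theta^*)$, which proves (17).

**The weights.** Let $\mu_k=\mathbb P_{\theta_k}$, and let $\|\cdot\|_k$ be the norm of $L^2(\mu_k)$. Define $f_k$ by

$$\mathbb E\big[(W_k/Z(\theta_k))^2g(\omega^k)\big]=\mu_k(f_kg)\qquad\text{for bounded }g.$$

Then $f_0=1$. With $w=d\mu_{k+1}/d\mu_k$, reversibility gives $f_{k+1}=\Pi_{\theta_{k+1}}(f_kw)$. The gap and positive semidefiniteness give

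$$\|f_{k+1}\|_{k+1}^2\le(1-\kappa)\,\mu_k(f_k^2w^3)+\kappa\,\mu_k(f_kw^2)^2.\tag{22}$$

Since a move changes $L$ by at most $1$, we have $\operatorname{Var}_\theta L\le1/\kappa$. Put $\eta=\Delta/\sqrt\kappa$. We may assume $\Delta\le\kappa$. Because $w$ is proportional to $e^{\Delta L}$ and $\mu_k(w)=1$, we have for $j=2,3$

$$|w^j-1|\le C\Delta/\kappa,\qquad\|w^j-1\|_k\le C\eta,\qquad\mu_k(w^j)\le1+C\eta^2.$$

Let $a=\mu_k(f_k)$ and $b=\|f_k-a\|_k$. Expand (22) around $a$. If $J\kappa^2$ is large enough, then $\Delta/\kappa$ is a small multiple of $\kappa$, and

$$\|f_{k+1}\|_{k+1}^2\le(1+C\eta^2)a^2+C\eta ab+(1-\kappa/2)b^2\le(1+C\eta^2/\kappa)\|f_k\|_k^2.$$

Now $J\eta^2/\kappa=\bar\theta^2/(J\kappa^2)$. So $\|f_k\|_k\le17/16$ for all $k\le J$, provided $J\kappa^2$ is large enough. In particular, $\operatorname{Var}(W_k/Z(\theta_k))\le1/16$.

**The pilot.** Call the pilot *good* if $\hat Z_k/Z(\theta_k)\in[1/2,2]$ for all $k$. By the inequalities of Chebyshev and Hoeffding, it fails to be good with probability at most $(J+1)e^{-m_0/8}$. The function $\log\chi$ is $\kappa^{-1}$-Lipschitz and $\Delta\le\kappa$. So after a good pilot the selected tilt satisfies $\chi(\theta_k)\le4e\min\chi$.

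Let $\varphi=e^{-\theta_k(L-x)}I(A)$, which takes values in $[0,1]$. By (17), after a good pilot its mean satisfies

$$\bar\varphi:=\mu_k(\varphi)=\alpha/\chi(\theta_k)\ge c\kappa.$$

**A replication.** Let $S=\sum_{j<J}\Pi_{\theta_k}^j$, and let $\Psi(\omega)$ be the second moment of $J^{-1}\sum_j\varphi(\tilde\omega^j)$ given $\tilde\omega^0=\omega$. The Markov property gives $\Psi\le2J^{-2}S(\varphi S\varphi)$. The gap gives

$$\|Sg\|_k\le J|\mu_k(g)|+\|g\|_k/\kappa,\qquad\mu_k(\varphi S\varphi)\le J\bar\varphi^2+\bar\varphi/\kappa.$$

In particular, $\|\varphi S\varphi\|_k\le J\bar\varphi+1/\kappa$. Combining these bounds, after a good pilot,

$$\|\Psi\|_k\le2\Big(\bar\varphi+\frac1{J\kappa}\Big)^2\le C\bar\varphi^2.$$

The second moment of a replication is then $\chi(\theta_k)^2\mu_k(f_k\Psi)\le C\alpha^2$, by the Cauchy–Schwarz inequality.

After any pilot, a replication is at most $e^{\bar\theta/\kappa}$, while $\alpha\ge c\kappa e^{-\bar\theta/\kappa}$ by (17). With $m_0\ge C(\kappa^{-1}+\log J)$, the pilots that are not good therefore contribute at most $\alpha^2$ to the second moment. Given the pilot, the replications are independent and have mean $\alpha$. Hence $\operatorname{Var}(\hat\alpha)\le C\alpha^2/m$. ∎
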